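# Player-optimal Stable Regret under Two-sided Uncertainty in Substitutable Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In many-to-one matching markets with $N$ players and $K$ substitutable arms, the player-optimal stable matching can be learned with regret $O(\max\{N,K\}\log T/\Delta^2)$, provided that every arm already knows its choice function. We remove this proviso. Each arm has an unknown value for every team of at most $q$ players, and it observes one noisy number for the team it accepts. The cost of learning then turns on the law of aggregate demand (LAD). Under LAD, a decentralized algorithm without pre-set indices gives every agent regret $O(\max\{N,K\}\log T/\Delta^2)$, plus a term growing like $\log\log T$. The leading term is optimal and does not depend on the capacities. Under substitutability alone this rate is impossible, even for a central planner. For large markets with $N\le qK$, the optimal coefficient of $\log T/\Delta^2$ is $2^qN^2+K$, up to factors polynomial in $q$. The quadratic cost appears already at $q=2$, and an algorithm that does not assume LAD must pay it even on some responsive markets. It disappears if any stable matching is acceptable.

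## 1 Introduction

Firms, schools and advertising platforms match with several partners at once, and they usually care about the composition of the group. Substitutability is the standard condition under which such markets have stable matchings (Gale & Shapley, 1962; Roth & Sotomayor, 1992). When preferences must be discovered through repeated matches, finding a stable matching becomes a bandit problem (Liu et al., 2020).

For substitutable markets, Kong & Li (2024) bounded the player-pessimal stable regret. The RIFLE paper (Anonymous) then gave a player-optimal bound of $O(\max\{N,K\}\log T/\Delta^2)$, the order known for one-to-one markets. In both works only the players learn. Each arm selects its best subset of applicants without error from the first round, so the combinatorial part of the preferences is supplied for free. RIFLE leaves arms with unknown preferences as an open direction.

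This direction differs from its one-to-one counterpart. An arm has about $\binom Nq$ unknown values, and a trial of one team need not say anything about another. Trials also compete for players, since a player can join only one team in a round. It is therefore unclear whether any bound polynomial in $q$ is possible, let alone the one-sided rate.

We answer the question in terms of the *law of aggregate demand* (LAD), which says that an arm never accepts fewer players when more apply.

- **With LAD, the one-sided rate survives.** Our algorithm, Search-Verify-Commit (SVC), has leading regret term $O((N+K)\log T/\Delta^2)$ for all players and arms, whatever the capacities. This order is optimal.
- **Without LAD, it does not.** With $M=\min\{N,K\}$, the optimal coefficient lies between $\Omega(2^qM^2/q^6+K)$ and $O(2^qNM+K)$. A quadratic lower bound holds even if the market is promised to differ from a given responsive market in at most one team value.
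- **The quadratic cost is the price of player-optimality.** Reaching some stable matching has coefficient $O(2^qN+K)$.

The reason for the difference is that under LAD, optimality can be checked at the final matching, by asking who would replace each matched player. Without LAD, one mistaken rejection early in deferred acceptance can change the outcome and leave no trace in it. We construct markets in which quadratically many rejections must be checked and every check needs the same player.

## 2 Related Work

Table 1 compares the closest regret bounds.

**Table 1.** Coefficients of $\log T/\Delta^2$. Gap definitions vary, and that of Basu (2025) can be much larger than the minimum gap.

| Reference | Market | Arms learn | Benchmark | Coefficient |
|---|---|---|---|---|
| Kong & Li (2024) | Substitutable | No | Pessimal | $O(NK)$ |
| RIFLE | Substitutable | No | Optimal | $O(N+K)$ |
| Pagare & Ghosh (2024); Zhang & Fang (2024) | One-to-one, $N\le K$ | Yes | Optimal | $O(K)$ |
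| Basu (2025) | One-to-one, $N\le K$ | Yes | Pessimal | $O(K)$ |
| **This paper** | Substitutable, LAD | Yes | Optimal | $\Theta(N+K)$ |
| **This paper** | Substitutable | Yes | Optimal | $O(2^qNM+K)$, $\Omega(2^qM^2/q^6+K)$ |
| **This paper** | Substitutable | Yes | Pessimal | $O(2^qN+K)$ |

Recent work on two-sided uncertainty studies identification and comparison feedback in one-to-one markets (Pagare et al., 2025; Athanasopoulos et al., 2026; Liu et al., 2026). Li et al. (2024) let firms with quotas learn scores of individual workers. Oki & Sakaue (2024) study a single learner maximizing an $M^\natural$-concave function. We know of no earlier stable regret bound for arms that learn general substitutable team values.

LAD appears in Alkan (2002) and Hatfield & Milgrom (2005). Our optimality test is a form of the improvement-cycle criterion of Erdil & Ergin (2008), which Bando et al. (2025) extend to substitutable choice with LAD; see also Faenza & Zhang (2020). We prove the version we need and do not claim the criterion as new. Gonczarowski & Thomas (2022) use rotations to verify the outcome of deferred acceptance, and Sun et al. (2026) certify its proposal trace from confidence intervals.

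Searching at low confidence and verifying at high confidence is an idea of Karnin (2016). Our lower bounds build on the classical long rejection chains (Gusfield & Irving, 1989). The $\Omega(N)$ bound follows Sankararaman et al. (2021).

## 3 Problem Setting

There are players $i\in[N]$ and arms $j\in[K]$. Arm $j$ has a known capacity $q_j\le q$, and a *team* for $j$ is a set of at most $q_j$ players. Player $i$ has an unknown value $\mu_{i,j}\in(0,1]$ for arm $j$ and value $0$ for being unmatched. Arm $j$ has an unknown value $u_j(B)\in[-1,1]$ for each team $B$, with $u_j(\emptyset)=0$. We write $B+i$ and $B-i$ for adding and removing a player.

In each round $t\in[T]$, every player applies to at most one arm, and every arm accepts a team of its applicants. Each matched agent privately observes its value plus independent, centered, 1-subgaussian noise. As in RIFLE, the resulting matching $m(t)$ is public. Agents know $N$, $K$ and $T\ge3$ and follow the protocol, but they start without a common numbering.

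Let $\mathrm{Ch}_j(S)$ be the most valuable team contained in $S$, assumed to be unique.

**Definition 3.1.** Arm $j$ is *substitutable* if $\mathrm{Ch}_j(S)\cap S'\subseteq \mathrm{Ch}_j(S')$ whenever $S'\subseteq S$. It satisfies *LAD* if $|\mathrm{Ch}_j(S')|\le|\mathrm{Ch}_j(S)|$ whenever $S'\subseteq S$. It is *responsive* if it takes the best acceptable applicants in a fixed ranking, up to a quota of at most $q_j$.

Responsive arms have both of the other properties. All markets in this paper are substitutable.

For a matching $m$, let $m_i$ be the arm of player $i$, let $A_j$ be the team of arm $j$, and put
$$P_j=\{i:\mu_{i,j}\ge\mu_{i,m_i}\},\qquad O_j=P_j\setminus A_j .$$
The matching is *stable* if, for all $j$, we have $\mathrm{Ch}_j(A_j)=A_j$ and $i\notin \mathrm{Ch}_j(A_j+i)$ for every $i\in O_j$.

In *deferred acceptance* (DA), a free player $i$ applies to its best arm that has not yet rejected it. If that arm $j$ holds $A$, it keeps $\mathrm{Ch}_j(A+i)$ and rejects the others. In any order of applications, DA ends at the player-optimal stable matching $\bar m$ (see Appendix A.1).

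An agent's regret is $T$ times its value in $\bar m$ minus its expected total reward. Let $R(T)$ be the largest regret of any player or arm. Then $R(T)\le 2U(T)$, where $U(T)$ is the expected number of rounds with $m(t)\ne\bar m$.

## 4 Algorithm

SVC simulates DA with estimates of low confidence, which are cheap. It then writes down a *certificate*, a list of inequalities that together imply that the outcome is correct. Only these inequalities are tested at high confidence.

### 4.1 Initialization Phase

In each round, every player applies with probability $1/N$ to a uniformly random arm, and every arm with applicants accepts one. Whenever the public matching consists of a single pair, each member of the pair that lacks an index takes the next free index on its side. The phase ends when all agents have indices.

From then on, any agent can broadcast one bit in a round. A player does so by applying or not applying to arm 1. An arm does so by accepting or rejecting player 1.

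### 4.2 Search Phase

A *trial* $(j,B)$ matches team $B$ to arm $j$ for one round. It samples $u_j(B)$, and the trial $(j,\{i\})$ also samples $\mu_{i,j}$. Let $Q\ge3$ be a known bound on both the number of values and the number of inequalities used in a search.

Epoch $\ell$ has accuracy $\epsilon=2^{-\ell}$. The first time the epoch needs a value, the corresponding trial is run
$$n_\ell=\lceil 8\epsilon^{-2}\log(2Q\,16^{\ell}\log T)\rceil$$
times. The owner of the value clips the sample mean to $[-1,1]$, rounds it to a multiple of $\epsilon/2$, and broadcasts it. All agents can thus perform the same computation. Ties are broken by a fixed order.

The search estimates all $\mu_{i,j}$, ranks the arms for each player, and simulates DA. When $i$ applies to an arm holding $A$, the arm keeps the candidate team with the best estimate.

- If LAD is assumed, the candidates are $A+i$ (when it is a team) and the sets $A+i-x$ for $x\in A+i$.
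- Otherwise, the candidates are all teams contained in $A+i$.

Let $m$ be the outcome, with $A_j,P_j,O_j$ computed from the estimated rankings. Every certificate claims that consecutive arms in each player's ranking are in the right order. It also contains one of the following three lists.

**Local certificate (LAD assumed).** For each arm $j$:

1. For every prefix $A'$ of $A_j$ in index order and every $x\in A'$, claim $u_j(A')>u_j(A'-x)$.
2. If $|A_j|<q_j$, claim $u_j(A_j)>u_j(A_j+i)$ for every $i\in O_j$.
3. For $x\in A_j$, let $\mathcal V_x=\{A_j-x\}\cup\{A_j-x+i:i\in O_j\}$, and let $B_x$ be its member with the best estimate. Claim $u_j(A_j)>u_j(B_x)$, and $u_j(B_x)>u_j(B)$ for every other $B\in\mathcal V_x$.

Put $y(x)=i$ if $B_x=A_j-x+i$, and leave $y(x)$ undefined if $B_x=A_j-x$. If the partial map $y$ has a cycle, the search gives up.

**Trace certificate (LAD not assumed).** At every simulated application, claim that the team kept is better than each other candidate.

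**Stability certificate (LAD not assumed).** For each $j$, claim that $A_j$ is better than every other team contained in $A_j$, or in $A_j+i$ for some $i\in O_j$.

### 4.3 Verify-then-commit Phase

For a claim $v>v'$, let $d=v-v'$ be its margin and $\hat d$ the margin estimated in the search. For a value $v$, let $\hat d_v$ be the smallest $\hat d$ among the claims containing it. Put $L=\log(QT)$.

> **Algorithm 1** Search-Verify-Commit
>
> Run the initialization phase. Then, for $\ell=1,2,\dots$:
>
> 1. Search with $\epsilon=2^{-\ell}$ to obtain a matching $m$ and a certificate.
> 2. If the search gave up, or some claim has $\hat d<4\epsilon$, go to the next epoch.
> 3. Sample each unknown value $v$ of the certificate afresh, $\lceil 64L/\hat d_v^2\rceil$ times.
> 4. A claim *passes* if its fresh empirical margin exceeds $\hat d/4$. Each agent broadcasts whether all its claims pass.
> 5. If all claims pass, play $m$ until round $T$.

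The trials in Step 3 run in parallel, by the greedy rule of Lemma A.4. For the trace certificate, that rule is applied to the one-player trials, and the larger trials run one per round.

## 5 Theoretical Results

Two teams are *adjacent* if one arises from the other by adding, removing or replacing one player.

**Definition 5.1 (Gap).** A market has gap $\Delta\in(0,1]$ if:

- (a) any two arms differ in value by at least $\Delta$ for every player;
- (b) any two adjacent teams differ in value by at least $\Delta$ for every arm;
- (c) $u_j(\mathrm{Ch}_j(S))\ge u_j(B)+\Delta$ for every $j$, every $S$ and every other team $B\subseteq S$.

For additive values, (b) is the usual minimum gap among the players and the empty seat. The algorithm does not know $\Delta$. We write
$$\Xi(Q)=\frac{Q}{\Delta^2}\log\frac{Q\log T}{\Delta}.$$

**Theorem 5.2.** *If all arms are substitutable and satisfy LAD, then SVC with the local certificate has $Q=O(N(N+K))$ and*
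$$R(T)\le 2U(T)=O\!\left(\frac{(N+K)\log T}{\Delta^2}+\Xi(Q)\right).$$
*Without condition (b), the bound holds with $qN+K$ in place of $N+K$ in the first term.*

**Theorem 5.3.** *If all arms are substitutable, then SVC with the trace certificate has $Q=O(2^qNM+NK)$ and*
$$R(T)\le 2U(T)=O\!\left(\frac{(2^qNM+K)\log T}{\Delta^2}+\Xi(Q)\right).$$
*With the stability certificate, the expected number of rounds with an unstable matching is $O\big((2^qN+K)\log T/\Delta^2+\Xi(Q)\big)$.*

For the lower bounds, the noise is standard Gaussian. A policy may be centralized, see all rewards, and know $\Delta$. Call it *reliable* on a class if $R(T)\le\sqrt T$ on every market of the class with gap $\Delta$ and capacities at most $q$.

**Theorem 5.4.** *Let $\Delta\le 1/(16qN+2K)$ and $T\ge(8/\Delta)^4$. The constants below are absolute.*

*(i) Let $q\ge2$ and $M\ge8q$. Every policy that is reliable on substitutable markets has, on one of them,*
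$$R(T)=\Omega\!\left(\Big(\frac{2^qM^2}{q^6}+K\Big)\frac{\log T}{\Delta^2}\right).$$

*(ii) Let $q=3$ and $M\ge18$. There is a responsive market $\nu$ with the following property. If a policy is reliable on the substitutable markets that differ from $\nu$ in at most one team value, then it has $R(T)=\Omega(M^2\log T/\Delta^2)$ on $\nu$.*

*(iii) Let $2\le N\le q(K-1)$. Every policy that is reliable on responsive markets has $R(T)=\Omega((N+K)\log T/\Delta^2)$ on one of them.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

Part (iii) shows that the leading term of Theorem 5.2 is optimal. If $N\le qK$, then $NM\le qM^2$, so part (i) and Theorem 5.3 agree within a factor $O(q^7)$. For each fixed $q\ge2$, the optimal coefficient in this range is therefore $\Theta(N^2+K)$.

Part (ii) shows that an algorithm cannot discover LAD from data and then enjoy the better rate. In parts (i) and (ii), the players' values may be revealed in advance, and the agent who bears the regret is an arm.

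## 6 Conclusions

When arms know their preferences, substitutable markets can be learned at the rate known for one-to-one markets. When arms must learn team values, this remains true under LAD. Under substitutability alone, the cost becomes quadratic in the market size and exponential in the capacity.

Two quantitative questions remain. First, the logarithmic term of Theorem 5.2 dominates $\Xi(Q)$ only when $\log T$ exceeds $N$ times a logarithmic factor. We do not know whether the search can be made near-linear too. Second, the exact power of $q$ in the rate without LAD is open.

## A Proof of Theorems 5.2 and 5.3

### A.1 Stable Matchings

Since $\mathrm{Ch}_j$ selects a unique maximizer,
$$\mathrm{Ch}_j(S)\subseteq S'\subseteq S\ \Longrightarrow\ \mathrm{Ch}_j(S')=\mathrm{Ch}_j(S).\tag{1}$$
Substitutability gives $\mathrm{Ch}_j(S+i)\subseteq \mathrm{Ch}_j(S)+i$, so (1) yields $\mathrm{Ch}_j(S+i)=\mathrm{Ch}_j(\mathrm{Ch}_j(S)+i)$. During DA, each arm therefore holds its choice from all its applicants so far.

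A matching is stable if and only if $\mathrm{Ch}_j(P_j)=A_j$ for all $j$. Indeed, stability and substitutability give $\mathrm{Ch}_j(P_j)\subseteq A_j$, and then (1) gives equality. The converse is immediate from (1). When DA ends, the applicants of arm $j$ are exactly $P_j$, so its outcome is stable.

**Lemma A.1.** *Let $S_1,\dots,S_K$ be sets of players such that*

1. *$i\in S_j$ and $\mu_{i,k}>\mu_{i,j}$ imply $i\in S_k$;*
2. *every player lies in all the $S_j$ or in some $\mathrm{Ch}_j(S_j)$.*

*Then in DA no arm $j$ ever rejects a member of $\mathrm{Ch}_j(S_j)$.*

*Proof.* Suppose that so far every applicant of every arm $j$ lies in $S_j$. By substitutability, $j$ has rejected no member of $\mathrm{Ch}_j(S_j)$. By the two conditions, the next applicant $i$ then goes to an arm $k$ with $i\in S_k$. The lemma follows by induction. ∎

Taking $S_j=P_j$ for any stable matching shows that the outcome of DA is player-optimal.

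Now assume LAD, and let $m$ be stable. For $x\in A_j$, the team $\mathrm{Ch}_j(P_j-x)$ contains $A_j-x$ and has at most $|A_j|$ members. So it lies in $\mathcal V_x$. If it contains a member of $O_j$, call that member $y^*(x)$.

**Lemma A.2 (Cycle criterion).** *Under LAD, a stable matching $m$ equals $\bar m$ if and only if $y^*$ has no cycle.*

*Proof.* Suppose $m\ne\bar m$, and mark the sets of $\bar m$ with bars. We have $\bar P_j\subseteq P_j$, so LAD gives $|\bar A_j|\le|A_j|$. Every player matched in $m$ is matched in $\bar m$. Hence all these inequalities are equalities, and the same players are matched in both.

Let $X=\{x:m_x\ne\bar m_x\}$, and take $x\in X\cap A_j$. Then $\bar P_j\subseteq P_j-x$, so $|\mathrm{Ch}_j(P_j-x)|\ge|\bar A_j|=|A_j|$. Thus $i=y^*(x)$ is defined. If $i\notin X$, then $i\in\bar P_j$, and substitutability gives $i\in\bar A_j$. This means $m_i=j$, contradicting $i\in O_j$. So $y^*$ maps the nonempty finite set $X$ into itself, and it has a cycle.

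Conversely, let $X$ be a cycle, and put $S_j=P_j\setminus(X\cap A_j)$. Condition 1 of Lemma A.1 holds, because each member of $X$ is removed only at the worst arm $j$ whose set $P_j$ contains it. For condition 2 there are three cases.

- An unmatched player lies in every $S_j$.
- A player in $A_j\setminus X$ lies in $\mathrm{Ch}_j(S_j)$ by substitutability.
- A player $i\in X$ equals $y^*(x)$ for some $j$ and $x\in X\cap A_j$. Then $i\in S_j\subseteq P_j-x$, so $i\in \mathrm{Ch}_j(S_j)$.

For a player in the last case, Lemma A.1 gives $\mu_{i,\bar m_i}\ge\mu_{i,j}>\mu_{i,m_i}$. Hence $m\neq\bar m$. ∎

### A.2 Analysis of the Initialization Phase

In each round, exactly one player applies with probability at least $1/e$. Given this event, the matched pair is uniform. By the coupon collector bound, the phase lasts $O(N\log(2N)+K\log(2K))$ rounds in expectation.

### A.3 Analysis of the Search Phase

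We first bound $Q$, whatever the estimates are.

With the LAD candidates, a simulated team never shrinks. Each arm receives at most $N$ applications, so the simulation reads at most $N\sum_j(|A_j|+2)\le N(N+2K)$ team values. The rankings and the local certificate add $O(N^2+NK)$ values and claims.

With the general candidates, a team that has beaten $\emptyset$ once keeps beating it, because estimates are fixed within an epoch. So an arm that becomes nonempty stays nonempty, and at most $M$ arms ever do. Each of these involves $O(2^qN)$ values and claims, and every other arm involves $O(N)$. Hence $Q=O(2^qNM+NK)$.

Call $m$ *correct* if it equals $\bar m$ or, in the case of the stability certificate, if it is stable.

**Lemma A.3.** *The following hold for each certificate, without condition (b).*

1. *If the search does not give up and all claims are true, then $m$ is correct and all margins are at least $\Delta$.*
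2. *If all estimates are within $\Delta/6$ of the truth, then the search does not give up and all claims are true.*

*Proof.* For part 1, the players' claims imply that the rankings, and hence the sets $P_j$, are right. For the trace certificate, the simulation is then a true run of DA. For the stability certificate, the claims say that $\mathrm{Ch}_j(A_j)=A_j$ and that $\mathrm{Ch}_j(A_j+i)=A_j$ for $i\in O_j$.

Consider the local certificate. We show by induction that $\mathrm{Ch}_j(A')=A'$ for each prefix $A'$. By LAD and the statement for the previous prefix, $\mathrm{Ch}_j(A')$ omits at most one player. Item 1 excludes an omission. Thus $\mathrm{Ch}_j(A_j)=A_j$.

For $i\in O_j$, LAD now shows that $\mathrm{Ch}_j(A_j+i)$ is $A_j$, $A_j+i$, or some $A_j-x+i$. Items 2 and 3 leave only $A_j$, so $m$ is stable. Item 3 also gives $B_x=\mathrm{Ch}_j(P_j-x)$. Hence $y=y^*$, and Lemma A.2 gives $m=\bar m$.

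In all three certificates, each claim of an arm compares a team $\mathrm{Ch}_j(S)$ with another team inside $S$. Conditions (a) and (c) therefore bound the margins.

For part 2, the rankings are right. At each simulated application, the true choice is a candidate and leads the others by $\Delta$, so it is selected. Thus $m=\bar m$, and the claims of the trace and stability certificates are true. In the local certificate, $B_x=\mathrm{Ch}_j(P_j-x)$ for the same reason. Items 2 and 3 then hold because $A_j=\mathrm{Ch}_j(P_j)$, and item 1 holds by substitutability. By Lemma A.2, $y$ has no cycle. ∎

### A.4 Analysis of the Verify-then-commit Phase

The next lemma extends RIFLE's greedy exploration order from single players to teams.

**Lemma A.4 (Scheduling).** *Let $A_1,\dots,A_K$ be disjoint. Consider a multiset of trials $(j,B)$ with $|B\setminus A_j|\le1$, and call a member of $B\setminus A_j$ the guest of the trial. Suppose that each arm has at most $D$ trials and each player is the guest of at most $D$ trials. Then all trials fit into $4D$ rounds.*

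*Proof.* Two trials conflict only if they share an arm, or share a guest, or the guest of one lies in $A_k$ and the other is at arm $k$. Among any $n$ trials, each of the first two kinds accounts for at most $n(D-1)/2$ pairs. The third accounts for at most $nD$ pairs, since a guest lies in at most one $A_k$.

There are thus fewer than $2Dn$ conflicts, so some trial has fewer than $4D$. Remove it, schedule the others by induction, and insert it in a round where it has no conflict. ∎

Empty rounds are dropped, so a schedule is never longer than its number of trials. Call an epoch *accurate* if all its search estimates are within $\epsilon$ of the truth.

**Lemma A.5.** *If an accurate epoch reaches Step 3, then every claim has $d\ge\hat d/2$, and Step 3 takes $O(\Lambda L/\Delta^2)$ rounds, where:*

| Certificate | $\Lambda$ |
|---|---|
| Local | $N+K$ |
| Local, without (b) | $qN+K$ |
| Trace | $2^qNM+K$ |
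| Stability | $2^qN+K$ |

*Proof.* We have $|d-\hat d|\le2\epsilon\le\hat d/2$, so all claims are true. By Lemma A.3, all margins are at least $\Delta$. Let $d_v\le2$ be the smallest true margin of a claim containing $v$. Since $\hat d\ge 2d/3$, the value $v$ receives at most $148L/d_v^2=O(L/\Delta^2)$ samples.

The players' values contribute $O(NL/\Delta^2)$ trials per arm and $O(KL/\Delta^2)$ per guest. It remains to count the arms' values and apply Lemma A.4.

*Local certificate.* Call claims $u_j(B_0)>u_j(B_1),\dots,u_j(B_0)>u_j(B_r)$ a *fan* if $B_0,\dots,B_r$ are pairwise adjacent. By (b), the $k$-th smallest margin of a true fan is at least $k\Delta$. Its claims therefore satisfy
$$\sum d^{-2}\le\Delta^{-2}\sum_{k\ge1}k^{-2}\le 2/\Delta^2 .$$
At arm $j$, items 1, 2 and 3 consist of at most $|A_j|$, $1$ and $2|A_j|$ fans. The whole market has at most $3N+K$ fans, so all arms together need $O((N+K)L/\Delta^2)$ trials.

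*Local certificate without (b).* Each arm has $O(qN)$ values. Each player is the guest of at most $\sum_j(|A_j|+1)\le N+K$ teams.

*Stability certificate.* Each arm has $O(2^qN)$ values. Each player is the guest of at most $2^qM+K$ teams.

*Trace certificate.* Apply Lemma A.4 to the one-player trials, with all its sets $A_j$ empty. They take $O((N+K)L/\Delta^2)$ rounds. The $O(2^qNM)$ larger teams are tried one at a time. ∎

### A.5 Completing the Proof

The mean of $n$ noise terms exceeds $z$ with probability at most $e^{-nz^2/2}$ (Lattimore & Szepesvári, 2020, Corollary 5.5). Each estimate uses fresh samples, and rounding adds an error of at most $\epsilon/4$. Given the past, epoch $\ell$ is therefore inaccurate with probability at most
$$2Qe^{-n_\ell\epsilon^2/8}\le 16^{-\ell}/\log T.\tag{2}$$

Let $\mathcal F$ be the event that, before round $T$, a false claim passes or a claim with $d\ge\hat d/2$ fails. Either error requires a one-sided deviation of $\hat d/4$ in a difference of two independent means. Each mean is exact or uses at least $64L/\hat d^2$ samples, so the error has probability at most $e^{-L}=1/(QT)$. Epoch $\ell$ lasts at least $4^\ell$ rounds, so at most $\log T$ verifications occur. Hence $T\,\mathbb P(\mathcal F)\le\log T$.

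Outside $\mathcal F$, any matching to which SVC commits is correct, by Lemma A.3. We count the rounds before commitment on this event.

*Verification in accurate epochs.* An accurate epoch that reaches Step 3 commits. So this occurs at most once, and it costs $O(\Lambda L/\Delta^2)$ rounds.

*Verification in inaccurate epochs.* Since every $\hat d\ge4\epsilon$, Step 3 takes at most $5QL4^\ell$ rounds. By (2), the expected total is $O(QL/\log T)=O(Q\log Q)$.

*Search and broadcasts.* In epoch $\ell$ these take $O\big(Q4^\ell(\ell+\log(Q\log T))\big)$ rounds. Let $\ell_0=\lceil\log_2(6/\Delta)\rceil$. In an accurate epoch $\ell\ge\ell_0$, Lemma A.3 gives $\hat d\ge\Delta-2\epsilon\ge4\epsilon$ for all claims, so the epoch commits. Thus epoch $\ell+1>\ell_0$ starts only after an inaccurate epoch $\ell$, which has probability at most $16^{-\ell}$. Summing over $\ell$ gives $O(\Xi(Q))$.

Finally, $\Lambda L=\Lambda\log T+O(Q\log Q)$, and the initialization costs $O(\Xi(Q))$. The expected number of rounds with an incorrect matching is therefore $O(\Lambda\log T/\Delta^2+\Xi(Q))$. This proves both theorems. ∎

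## B Proof of Theorem 5.4

### B.1 Change of Measure

Regret can be negative in some rounds, so we work with agents for whom it cannot. Call an agent *satisfied* if its value in the player-optimal stable matching is its largest possible value.

**Lemma B.1.** *Let $\nu_1,\dots,\nu_n$ be obtained from a market $\nu$ by changing one value each. The changed values are distinct, and the $k$-th changes by $\delta_k$. Let $\mathcal G$ be a set of matchings such that:*

1. *in $\nu$, some satisfied agent loses at least $1/2$ in every matching outside $\mathcal G$;*
2. *in each $\nu_k$, some satisfied agent loses at least $\Delta$ in every matching in $\mathcal G$;*
3. *matchings in $\mathcal G$ sample none of the changed values, and other matchings sample at most one.*

*Let $\Delta\le1/2$ and $T\ge(8/\Delta)^4$. If $R(T)\le\sqrt T$ on all these markets, then $R(T)\ge\frac14\log T\sum_k\delta_k^{-2}$ on $\nu$.*

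*Proof.* Let $E$ be the event that at least $T/2$ matchings lie in $\mathcal G$. Markov's inequality gives
$$\mathbb P_\nu(E^c)\le\frac4{\sqrt T}\le\frac{2}{\Delta\sqrt T},\qquad \mathbb P_{\nu_k}(E)\le\frac2{\Delta\sqrt T}.$$
The Bretagnolle–Huber inequality states that $\mathbb P_\nu(E^c)+\mathbb P_{\nu_k}(E)\ge\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}=\mathrm{KL}(\mathbb P_\nu\Vert\mathbb P_{\nu_k})$. By the chain rule, $\mathrm{KL}=\mathbb E_\nu[T_k]\,\delta_k^2/2$, where $T_k$ counts samples of the $k$-th changed value (Lattimore & Szepesvári, 2020, Theorem 14.2 and Lemma 15.1).

Hence $\mathrm{KL}\ge\log(\Delta\sqrt T/8)\ge\frac14\log T$, and $\mathbb E_\nu[T_k]\ge\log T/(2\delta_k^2)$. By conditions 1 and 3, the satisfied agent of $\nu$ has regret at least $\frac12\sum_k\mathbb E_\nu[T_k]$. ∎

### B.2 Proof of Part (i)

**Agents.** Put
$$g=\lfloor M/(2q)\rfloor\ge4,\qquad H=g-2,\qquad \tau=H(g-1),\qquad h(s)=\lceil s/(g-1)\rceil .$$
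All capacities equal $q$. The arms are:

- *depots* $b_s$, indexed modulo $g$;
- *stations* $c_1,\dots,c_H$;
- *decoys*, which are the remaining arms and number at least $K/2$.

The players are:

- a *pivot* $f$, who is player 1;
- *closers* $o_1,\dots,o_{H-1}$;
- *leaders* $r_s$, indexed modulo $g+1$;
- disjoint *crews* $Z_s$ of $q-1$ players each, indexed modulo $g-1$.

These roles use at most $g(q+1)\le N$ players, and the others have no role. The *squad* $W_s$ is $Z_s+r_s$.

**Arms' values.** Each arm has an ordered list of *blocks*.

- A depot $b$ lists the squads $W_s$ with $b_s=b$ and $1\le s\le\tau+g$, by increasing $s$.
- Station $c_h$ lists $\{o_{h-1}\}$ if $h>1$, then the squads $W_s$ with $h(s)=h$ by increasing $s$, then its *closing block* $\{o_h\}$ if $h<H$.
- A decoy has no blocks.

The blocks of an arm are disjoint. A station uses only $g-1$ consecutive indices. A depot has at most $g-1$ blocks because $\tau+g\le g(g-1)$, and passing from $s$ to $s+g$ shifts the crew index by $1$ and the leader index by $-1$.

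A nonempty subset of the $k$-th block is a *regular team of level $k$*. At a station, adding $f$ to such a subset also gives a regular team of level $k$, if the size is at most $q$ and the block is not the closing block. At a station, $\{f\}$ is regular of level $0$.

Give weight $1$ to leaders and closers, weights $2,\dots,q$ to the members of each crew, and weight $q+1$ to $f$. Let $w(B)$ be the total weight of $B$, and put $\Gamma=(q+2)^2$. Define
$$u_j(B)=\begin{cases}2\Delta\,(\Gamma k+w(B))&\text{if $B$ is regular of level }k,\\ -2\Delta\sum_{i\in B}i&\text{otherwise.}\end{cases}\tag{3}$$
By the bound on $\Delta$, these values lie in $[-1/2,1/2]$. A higher level always has a higher value.

Given applicants $S$, an arm therefore takes the members of $S$ in the last block that $S$ meets, together with $f$ where this is allowed. If that makes $q+1$ players, it drops the leader. So $x\in S$ is rejected exactly when one of the following holds:

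- (R1) $x$ lies in no regular team;
- (R2) $x$ lies in a block, and $S$ meets a later block;
- (R3) $x=f$, and $S$ contains the closing block;
- (R4) the arm is a station with block $W_s$, $x=r_s$, and $S\supseteq W_s+f$.

Each condition persists when $S$ grows, so all arms are substitutable.

All values in (3) are even multiples of $\Delta$, and maximizers are unique. Adjacent teams have different values: they differ in sign or level, or else in total weight or index sum. Thus (b) and (c) hold.

The best team of $c_H$ is $Z_\tau+f$. Raise its value to $1$, which changes no choice.

**Players' values.** Each ranking begins with an itinerary and continues in any order.

- A leader or crew member goes through the indices $s\le\tau+g$ of its squads in increasing order. For each it lists $b_s$, followed by $c_{h(s)}$ if $s\le\tau$.
- The pivot lists all decoys and then $c_1,\dots,c_H$.
- Closer $o_h$ lists $c_{h+1}$ and then $c_h$.
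- A player without a role has an empty itinerary.

No itinerary repeats an arm, since blocks are disjoint. Arms outside a player's itinerary reject it by (R1). The first choice has value $1$, and the $k$-th has value $(K+1-k)\Delta\le1/2$ for $k\ge2$. This defines $\nu$.

**The run of DA.** For $1\le s\le\tau$, *state $s$* is the following situation:

- $c_{h(s)}$ holds $Z_s+f$, and $r_s$ is free and about to apply there;
- $b_{s'}$ holds $W_{s'}$ for $s<s'\le s+g-2$, and holds $\{r_{s'}\}$ for $s'\in\{s+g-1,s+g\}$;
- $c_h$ holds $\{o_h\}$ for $h<h(s)$, and holds $\{o_{h-1}\}$ for $h>h(s)$;
- players without a role have been rejected everywhere.

At the start, leaders $r_1,\dots,r_{g+1}$ and crews $Z_1,\dots,Z_{g-1}$ apply to the depots with the same indices, and the closers apply to their first choices. Leader $r_{g+1}$ displaces $W_1$ from $b_1$. The crew $Z_1$ moves to $c_1$, and so does $f$ after the decoys reject it. This gives state 1.

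In state $s$, the station rejects $r_s$ by (R4). If $s<\tau$, the run continues as follows.

1. Leader $r_s=r_{s+g+1}$ applies to $b_{s+g+1}=b_{s+1}$ and displaces $W_{s+1}$.
2. Crew $Z_{s+1}$ applies to $c_{h(s+1)}$. If $h(s+1)=h(s)$, it displaces $Z_s$. Otherwise it displaces $o_{h(s)}$, who displaces $Z_s+f$ from $c_{h(s)}$, and then $f$ joins $Z_{s+1}$.
3. Crew $Z_s=Z_{s+g-1}$ joins $r_{s+g-1}$ at $b_{s+g-1}$.

This is state $s+1$. In state $\tau$, the rejected leader has finished its itinerary and ends unmatched. So in $\nu$ the arm $c_H$ receives $Z_\tau+f$ and is satisfied.

**Alternatives at the stations.** Take $s$ with $h(s)<H$ and a team $B$ with $\{f,r_s\}\subseteq B\subsetneq W_s+f$. At $c_{h(s)}$, raise the value of $B$ to that of $Z_s+f$ plus $\Delta$. The change is at most $2q^2\Delta$.

The station now chooses $B$ if $S\supseteq B$ and $S$ meets no later block. Otherwise it chooses as before. The only effect on the rejection rules is that (R4) for the block $W_s$ becomes
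$$x\in Z_s\setminus B\quad\text{and}\quad S\supseteq B .$$
This also persists when $S$ grows, so the market is substitutable. The new value is an odd multiple of $\Delta$, so the market still has gap $\Delta$.

DA reaches state $s$ as before, because $r_s$ has not yet applied to this station. The station then keeps $B$. The players of $Z_s\setminus B$ join $r_{s+g-1}$ at its depot and displace nobody. DA ends, with $o_{H-1}$ still at its first choice $c_H$.

**Alternatives at the decoys.** At one decoy, raise the value of $\{f\}$ from $-2\Delta$ to $\Delta$. That arm now chooses $S\cap\{f\}$, so substitutability and the gap are preserved. The pivot stays there, $c_1$ accepts all of $W_1$, and DA ends. Again $o_{H-1}$ remains at $c_H$.

**Conclusion.** Let $\mathcal G$ be the set of matchings that give $c_H$ the team $Z_\tau+f$. Condition 1 of Lemma B.1 holds with the agent $c_H$, and condition 2 holds with $o_{H-1}$. Every changed team contains $f$ and belongs to an arm other than $c_H$, which gives condition 3.

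There are $(g-3)(g-1)(2^{q-1}-1)=\Omega(2^qM^2/q^2)$ alternatives with $\delta_k\le2q^2\Delta$. There are at least $K/2$ more with $\delta_k=3\Delta$. Lemma B.1 gives the bound. ∎

### B.3 Proof of Part (ii)

**The market.** Put $g=\lfloor M/3\rfloor$, $H=\lfloor g/2\rfloor-1\ge2$, $\tau=Hg$ and $h(s)=\lceil s/g\rceil$. Take depots $b_s$ of capacity 1, indexed modulo $g$, and stations $c_1,\dots,c_H$ of capacity 3. The players are a pivot $f$, closers $o_h,o'_h$ for $h<H$, and *runners* $x_s$ indexed modulo $g+2$.

Each arm lists its acceptable players from worst to best.

- Depot $b$ lists the $x_s$ with $b_s=b$ and $1\le s\le\tau+g$, by increasing $s$. These $H+1\le g/2$ runners are distinct, because adding $g$ to $s$ shifts the runner index by $-2$.
- Station $c_h$ lists $o_{h-1},o'_{h-1}$, then the $x_s$ with $h(s)=h$ by increasing $s$, then $f$, then $o_h,o'_h$. Undefined closers are omitted.
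- Other arms list nobody.

A team of at most two listed players is worth $4\Delta$ times the sum of their positions. When $h(s)=h(s+1)<H$, the triple $B_s=\{f,x_s,x_{s+1}\}$ is worth $2\Delta$ less to $c_{h(s)}$ than $\{f,x_{s+1}\}$. Every other team $B$ is worth $-2\Delta\sum_{i\in B}i$. Finally, raise the value of $\{f,x_\tau\}$, the best team of $c_H$, to $1$.

Players' values are defined as in Appendix B.2, with runners in place of squads and without decoys. Stations choose their two best listed applicants, so this market $\nu$ is responsive. In units of $\Delta$, the special triples of a station have distinct values congruent to $2$ modulo $4$. The gap conditions then follow as before.

**The run of DA.** For $h(s)=h(s+1)\le H$, let state $s$ be the moment when $c_{h(s)}$ must choose from $B_s$. In this state, $b_{s'}$ holds $x_{s'}$ for $s+2\le s'\le s+g+1$, and all closers are held. State 1 arises when $x_{g+1}$ and $x_{g+2}$ displace $x_1$ and $x_2$ from their depots.

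In state $s$ the station rejects $x_s$. If $s=\tau-1$, this runner ends unmatched and $c_H$ keeps $\{f,x_\tau\}$. Otherwise $x_s$ displaces $x_{s+2}$ from $b_{s+2}$. If $h(s+2)=h(s)$, this gives state $s+1$.

If instead $h(s+2)=h+1$, where $h=h(s)$, then each player in the following chain displaces the next:
$$x_{s+2}\ \xrightarrow{\,c_{h+1}\,}\ o_h\ \xrightarrow{\,c_h\,}\ x_{s+1}\ \xrightarrow{\,b_{s+3}\,}\ x_{s+3}\ \xrightarrow{\,c_{h+1}\,}\ o'_h\ \xrightarrow{\,c_h\,}\ f .$$
The pivot then applies to $c_{h+1}$, which gives state $s+2$.

**Alternatives.** Raise the value of one special triple $B_s$ by $3\Delta$. The station now takes $B_s$ when these are its three best listed applicants, and otherwise it behaves as before.

Only the rule for $x_s$ changes. It is accepted when at most one listed applicant ranks above it, or when those above it are exactly $f$ and $x_{s+1}$. Acceptance persists when applicants are removed, so the market is substitutable. The new value is an odd multiple of $\Delta$, so the gap is preserved. DA ends in state $s$, with $o_{H-1}$ at its first choice $c_H$.

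Apply Lemma B.1 with $\mathcal G$ the set of matchings that give $c_H$ the team $\{f,x_\tau\}$, and with the same two satisfied agents as in part (i). There are $(H-1)(g-1)=\Omega(M^2)$ alternatives, each with $\delta_k=3\Delta$. ∎

### B.4 Proof of Part (iii)

**The term $K$.** Let $\mu_{i,j}=(K+1-j)\Delta$. Let every team $B$ be worth $-2\Delta\sum_{i\in B}i$ to every arm, except that $u_K(\{1\})=1$. Alternative $j<K$ sets $u_j(\{1\})=\Delta$, so that arm $j$ receives player 1.

Let $\mathcal G$ be the set of matchings that give arm $K$ the team $\{1\}$. Lemma B.1 applies with the satisfied agents arm $K$ and arm $j$. It gives $R(T)\ge (K-1)\log T/(36\Delta^2)$.

**The term $N$.** Give arm 1 capacity 1 and values $u_1(\{i\})=(N+1-i)\Delta$. Give the other arms capacity $q$. Assign each player $i<N$ a home among those arms, with at most $q$ players per home. An arm $j\ge2$ values $B$ at $\Delta\sum_{i\in B}i$ if all members of $B$ have home $j$, and at the negative of this amount otherwise.

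Player $i<N$ values its home at $1-\Delta$ and arm 1 at $1-2\Delta$. Player $N$ values arm 1 at $1$. All remaining values are $\mu_{i,j}=j\Delta$. Every player then gets its first choice. Alternative $i<N$ sets $\mu_{i,1}=1$, so that player $i$ gets arm 1.

Let $\mathcal G$ be the set of matchings that give arm 1 to player $N$. Lemma B.1 applies with the satisfied agents player $N$ and player $i$, since arm 1 takes only one player per round. It gives $R(T)\ge(N-1)\log T/(16\Delta^2)$.

All these markets are responsive and have gap $\Delta$. The larger of the two bounds is $\Omega((N+K)\log T/\Delta^2)$. ∎
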